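\documentclass[12pt,a4paper]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newcommand{\Avg}{\mathrm{Avg}}
\newcommand{\E}{\mathrm{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Optimal Risk Sharing without Complete Information:\\
Price-and-Choose with Cautious Participants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The price-and-choose (P\&C) mechanism of \citet{EN} implements optimal risk
sharing on an infinite menu when participants know one another's monetary
utilities \citep{Ogaku}. This paper drops complete information. Values are
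private and utilities are weak$^\ast$-continuous on the menu, but what each
participant knows about the others is arbitrary. All participants but one
send sealed price schedules and non-binding messages to the remaining one,
who chooses. If the price setters evaluate their uncertainty about the
others by the worst case, every equilibrium is ex post efficient. For an
equicontinuous family of utilities, every efficient rule is also an
equilibrium outcome. If they instead use value at risk or expected shortfall
at tail levels $\alpha_i$ under a common prior, every equilibrium is exactly
efficient with probability at least $1-\sum_i\alpha_i$.

For smooth evaluations under a common prior, with risk tolerances summing to
at most $T$, expected welfare in every equilibrium is at least the
expectation of $T\log\int e^{W/T}d\mu$. Here $W$ is the sum of utilities and
$\mu$ is the measure that normalizes prices. With $m$ equally weighted
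allocations, the expected loss is thus at most $T\log m$, whatever the
stakes. For exponential evaluations this bound also covers the price
setters' risk premia. It is then the best worst-case guarantee among
mechanisms that run no deficit and secure each participant her $\mu$-average
utility, including those tailored to the prior. Equilibria exist for finite
type sets and continuous law-invariant evaluations, with a cap on price
differences when there are three or more participants.
\end{abstract}

\newpage
\section{Introduction}

We study a syndicate whose members must divide a retained loss and who do
not know how the other members assess it. An underwriter's catastrophe
model, stress scenarios and cost of capital are usually private. Members may
know some colleagues well and others hardly at all, and whoever writes the
rules of the syndicate is unlikely to know who knows what.

\citet{Ogaku} asks whether such a group can reach an optimal allocation
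through its members' own choices. The answer given there uses the
price-and-choose (P\&C) mechanism of \citet{EN}, hereafter EN, in which
players post price schedules with zero mean under a fixed measure $\mu$ and
the last player selects an allocation. Every subgame-perfect equilibrium
maximizes the sum of monetary utilities, even if members disagree about
probabilities. However, all utilities and probability assessments must be
common knowledge. The argument depends on this, because the equilibrium
schedule is a copy of the later movers' utility.

This paper asks what P\&C achieves when nobody can make that copy. We
maintain private values and place no other restriction on what players know
about each other. We find that aversion to the uncertainty about the other
players can take the place of knowledge about them, and we measure how much
aversion is needed.

\vspace{12pt}

In the version we study, players $1,\dots,n-1$ send sealed schedules to
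player $n$, who chooses an allocation and pays all the quoted prices. A
quote may carry a non-binding message. With two players this is EN's
mechanism apart from the message; with more players, sealed quotes replace
EN's chain. The rules are deterministic, balance the budget after every
history, and make no reference to beliefs or risk attitudes.

The analysis rests on one observation. A price setter can flatten her net
payoff across allocations. Whatever the other players' types are, this can
only move the chooser toward allocations that the price setter ranked
higher. The normalization then returns to her the $\mu$-average of what she
gave up. In effect, P\&C lets every price setter sell any layer of her own
uncertain payoff at its $\mu$-value. In equilibrium no such sale is
profitable, and this limits the markups that cause inefficiency.

\vspace{12pt}

Our first results concern exact efficiency. If price setters evaluate their
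uncertainty about the others by the worst case, every equilibrium is ex post
efficient. If the possible utilities are equicontinuous, the set of
efficient rules is fully implemented (Theorem~\ref{thm:full}). On a finite
menu it is enough that the weight on the worst case exceed $1-\mu_*$, where
$\mu_*$ is the smallest weight that $\mu$ gives to an allocation. If price
setters use value at risk or expected shortfall at tail levels $\alpha_i$
under a common prior, every equilibrium is exactly efficient with
probability at least $1-\sum_{i<n}\alpha_i$ (Theorem~\ref{thm:tail}). Ten
price setters who work at the $99.5\%$ level therefore reach the exact
optimum with probability at least $95\%$. With two players, neither the
threshold nor the probability can be improved in general
(Proposition~\ref{prop:sharp}).

\vspace{12pt}

We next consider smooth evaluations in the sense of \citet{KMM}, which need
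not be exponential. Suppose there is a common prior and the price setters'
risk tolerances sum to at most $T$. In every equilibrium, expected welfare
is at least the expectation of $T\log\int e^{W/T}d\mu$, where $W$ is the sum
of utilities (Theorem~\ref{thm:smooth}). On a finite menu the expected loss
is at most $T\log(1/\mu_*)$, regardless of the stakes and of the correlation
among types. With two players, on any menu, it grows at most logarithmically
in the expected surplus (Theorem~\ref{thm:two}).

Finally, we ask whether another mechanism could guarantee more. We take
exponential evaluations and finite menus, and deduct the price setters' risk
premia from welfare. For every $n$, the smallest worst-case loss among
mechanisms that run no deficit and secure the players their average
utilities is exactly $T\log(1/\mu_*)$ (Theorem~\ref{thm:optimal}). The lower
bound allows the designer to know the prior and to select the equilibrium.
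P\&C meets it with neither advantage.

\subsection{Related Literature}

\subsubsection{Price-and-choose and multibidding}

EN, \citet{Ogaku} and \citet{Funaki} analyze P\&C and its variants under
complete information. EN allow the chooser to optimize approximately and
adversarially, but leave open how the mechanism responds to perturbations of
information. For a different mechanism, \citet{EN2} show that outcomes
converge as private-value uncertainty vanishes. Our results do not require
the uncertainty to be small. They do not cover players who are unsure of
their own preferences, as in \citet{Aghion}.

With sealed quotes, P\&C is a menu auction \citep{BW} in which bids are
normalized. It is also close to the multibidding mechanism of \citet{PCW},
whose Nash equilibria are efficient under complete information and which
uses announcements to break ties; see also \citet{Ehlers}. \citet{Veszteg}
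studies multibidding with private information and two alternatives. In
multibidding, the aggregate bid is shared among the bidders. Here it goes to
a player who moves last, so that a price setter's payoff depends on the
others only through the chosen allocation. Our proofs use this property.

\subsubsection{Efficiency under private information}

With risk neutrality and independent types, efficiency and budget balance
are compatible if the designer knows the prior \citep{AGV}, but voluntary
participation can fail \citep{MS}. Prior-dependent mechanisms retain half of
the gains from trade in bilateral trade \citep{Liu} and in additive
multidimensional markets \citep{Bergemann}. The corresponding worst-case
loss is proportional to the stakes. Our guarantees use risk aversion and
hold for one game form across all equilibria and information structures, in
the spirit of \citet{BD}. Our lower bound adapts the information-rent
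argument of \citet{MP}, together with the point made by \citet{Robert} that
weak correlation is of little use against risk-averse agents.

\subsubsection{Mechanism design under ambiguity and risk aversion}

It is known that pessimism can relax incentive constraints. \citet{dCY} show
that efficient allocations are incentive compatible under worst-case
preferences. \citet{dCLY} and \citet{GY} study implementation with such
preferences, \citet{Wolitzky} treats bilateral trade with maxmin agents, and
\citet{BOP} identify the role of full insurance in auctions. \citet{CS}
observe that risk aversion brings bargaining offers closer to true values.
We add a single mechanism, independent of the type space, for which all
equilibria can be controlled over a range of attitudes to uncertainty.

\subsubsection{Risk sharing and sources of the techniques}

Risk tolerances add up in the syndicates of \citet{Wilson}, and tail levels
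add up in the quantile-based risk sharing of \citet{ELW}. Here the same sums
bound the cost of private information. The function $T\log\int e^{W/T}d\mu$
appears in the exponential mechanism of \citet{HK}, where the designer
randomizes and chooses $T$; in this paper it comes from equilibrium pricing.
The small proportional discount that we use to break ties is related to EN's
price perturbation and to the profit-participation pricing of \citet{MadP}.
The existence proof follows the approach of \citet{SZ} and \citet{JSSZ}.

\medskip
Section~\ref{sec:prelim} describes the environment and
Section~\ref{sec:mech} the mechanism. Sections~\ref{sec:choquet}
and~\ref{sec:smooth} treat Choquet and smooth evaluations.
Section~\ref{sec:optimal} compares P\&C with other mechanisms, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries: Environment, information and benchmark}
\label{sec:prelim}

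\subsection{Primitives}

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless, with $L^1$ separable. There
are $n\ge2$ players, whose initial positions $X_i\in L^\infty$ sum to
$X\neq0$. The set
\[
\Delta_X:=\Big\{\xi\in(L^\infty)^n:\ \textstyle\sum_i\xi_i=X,\
\text{each $\xi_i$ lies between $0$ and $X$ a.s.}\Big\}
\]
is weak$^\ast$-compact \citep[Lemma~1]{Ogaku} and metrizable. The
\emph{menu} $K$ is any nonempty closed subset of $\Delta_X$, such as
$\Delta_X$ itself or a finite list of treaties. Fix a Borel probability
$\mu$ on $K$ with full support, and write
\[
\mu(f):=\int_Kf\,d\mu,\qquad
\mu_*:=\inf\{\mu(O):O\subset K\text{ nonempty and open}\}.
\]
If $K$ is finite, $\mu_*$ is the smallest weight of an allocation. If $K$ is
infinite, $\mu_*=0$.

A \emph{monetary utility} is a concave, monotone function
$U:L^\infty\to\mathbb R$ with $U(0)=0$ and $U(Z+c)=U(Z)+c$ for all constants
$c$. We write $U_i(\xi)$ for $U_i(\xi_i)$. Note that
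$|U_i|\le\|X\|_\infty$ on $K$.

\begin{example}[A finite list of treaties]\label{ex:treaties}
Partition $\Omega$ into events $A_1,\dots,A_m$ of positive probability. Take
$M>0$ and nonzero numbers $a_i\in[-1,1]$ with $\sum_ia_i=0$. For $X=-nM$,
the allocations
\[
\xi^k_i:=-M+a_iM1_{A_k},\qquad k=1,\dots,m,
\]
belong to $\Delta_X$. Let $u\in\mathbb R^m$ have arithmetic mean $\bar u$.
If $M$ is large relative to $u$, there is a probability $Q\ll\mathbb P$ with
$Q(A_k)=1/m+(u_k-\bar u)/(a_iM)$, and then $\mathbb E_Q[\xi_i^k]-u_k$ does
not depend on $k$. Hence every finite family of utility vectors is realized,
up to additive constants, by players who maximize expected value and differ
only in their probability assessments.
\end{example}

\subsection{Information}

Player $i$ privately observes a type $\theta_i\in\Theta_i$, which includes
any device she uses to randomize. The set of possible profiles is an
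arbitrary set $\Theta\subset\prod_i\Theta_i$ in which every type occurs.
Type $\theta_i$ knows that the other types lie in
\[
\Theta[\theta_i]:=\{\theta_{-i}:(\theta_i,\theta_{-i})\in\Theta\}.
\]

\begin{assumption}[Private values and continuity]
Each type $\theta_i$ determines a monetary utility $U_i$ that is
weak$^\ast$-continuous on $K$.
\end{assumption}

In particular, learning the other types would not change a player's
assessment of the loss. We usually suppress the dependence of $U_i$ on
$\theta_i$. Whenever probabilities over types are used, the type sets are
standard Borel, all sets and maps are Borel, and $\E$ denotes expectation
over types. Otherwise no measurability is required.

\subsection{Evaluating uncertainty about the other players}

If player $i$ receives $\xi_i$ and a cash transfer $c_i$, her payoff is
$U_i(\xi)+c_i$. Before the other types are known, this payoff is a function
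$Y$ on $\Theta[\theta_i]$. Each type of a player $i<n$ ranks bounded
functions $Y$ by an \emph{evaluation} $\rho$, which is monotone, is
continuous in the supremum norm, and satisfies $\rho(c)=c$ for constants.
The evaluation may vary with the type. We use two classes.

\begin{definition}[Choquet evaluation]
Let $\nu$ be a monotone set function on $\Theta[\theta_i]$ with
$\nu(\varnothing)=0$ and total mass one. For any lower bound $c$ of $Y$, set
\[
\rho(Y):=c+\int_c^\infty\nu(Y>y)\,dy.
\]
\end{definition}

The worst case $\rho(Y)=\inf Y$ corresponds to $\nu(A)=0$ for every proper
subset $A$. Given a belief $\pi(\cdot\mid\theta_i)$ and $\alpha\in(0,1)$,
\emph{value at risk} evaluates $Y$ by its lower $\alpha$-quantile, and
\emph{expected shortfall} by the average of the quantiles below level
$\alpha$. They correspond respectively to
\begin{equation}\label{eq:tailcap}
\nu(A)=1_{\{\pi(A\mid\theta_i)>1-\alpha\}},
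\qquad
\nu(A)=\frac{(\pi(A\mid\theta_i)-1+\alpha)^+}{\alpha}.
\end{equation}

\begin{definition}[Smooth evaluation]
Given a belief $\pi(\cdot\mid\theta_i)$ and $\phi\in C^1(\mathbb R)$ with
$\phi'>0$, set $\rho(Y):=\phi^{-1}(\E[\phi(Y)\mid\theta_i])$. The evaluation
has \emph{tolerance at most} $\tau>0$ if $y\mapsto\phi'(y)e^{y/\tau}$ is
nonincreasing. It is \emph{exponential} with tolerance $\tau$ if
$\phi(y)=-e^{-y/\tau}$.
\end{definition}

For twice differentiable $\phi$, the condition reads
$-\phi''/\phi'\ge1/\tau$. Suppose a player has the exponential
smooth-ambiguity utility of \citet[Section~4]{Ogaku} with parameter
$\tau_i$, and treats the other types as a further, independent source of
second-order uncertainty. By Fubini's theorem, her evaluation is exponential
with the same $\tau_i$.

\subsection{Efficiency notion and welfare loss}

For each profile $\theta$, put
\[
W:=\sum_{i=1}^nU_i,\qquad \Avg_i:=\mu(U_i),\qquad
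\eta:=\max_KW-\mu(W).
\]
An allocation is \emph{efficient} at $\theta$ if it maximizes $W$ on $K$.
This is equivalent to Pareto optimality when cash transfers are allowed
\citep[Proposition~1]{Ogaku}. A rule $\xi:\Theta\to K$ is \emph{ex post
efficient} if it is efficient at every profile. The \emph{loss} of a rule is
$L:=\max_KW-W(\xi)$.

\section{Price-and-choose mechanism with sealed quotes}\label{sec:mech}

Let $P:=\{p\in C(K):\mu(p)=0\}$. Players $i<n$ are \emph{price setters} and
player $n$ is the \emph{chooser}. The mechanism has two stages.
\begin{itemize}
\item[1.] Each price setter sends the chooser a schedule $p_i\in P$ and a
message, without seeing the other quotes.
\item[2.] The chooser selects $\xi\in K$ and pays $p_i(\xi)$ to each $i<n$.
\end{itemize}
Messages do not enter payoffs. We call $q_i:=U_i+p_i$ the \emph{net
schedule} of player $i$; it satisfies $\mu(q_i)=\Avg_i$. The payoffs are
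\[
Y_i:=q_i(\xi)\quad(i<n),\qquad
Y_n:=U_n(\xi)-\sum_{i<n}p_i(\xi)=W(\xi)-\sum_{i<n}q_i(\xi).
\]

\begin{definition}[Equilibrium]
A strategy profile is an equilibrium if every type of the chooser maximizes
her payoff after every profile of schedules and messages, and every type of
every price setter maximizes her evaluation given the other strategies.
\end{definition}

The chooser's payoff does not depend on the other types, so her beliefs need
not be specified. In every equilibrium,
\begin{equation}\label{eq:chooser}
W\le Y_n+\sum_{i<n}q_i\quad\text{on }K,\qquad
W(\xi)=Y_n+\sum_{i<n}Y_i .
\end{equation}
Each player also secures her average utility. Integrating the inequality in
\eqref{eq:chooser} gives $Y_n\ge\Avg_n$, and a price setter obtains $\Avg_i$
for certain by quoting $\Avg_i-U_i$.

We also consider a \emph{capped} mechanism, in which player $i$ must quote
from
\[
P_i:=\{p\in P:\ |p(\xi)-p(\zeta)|\le d_i(\xi,\zeta)
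\text{ for all }\xi,\zeta\in K\}.
\]
The cap must satisfy $d_i(\xi,\zeta)\ge|U_i(\xi)-U_i(\zeta)|$ for every type
of player $i$. Unless stated otherwise, our results hold with or without
caps and for any message sets.

\begin{lemma}[Selling a layer at its $\mu$-value]\label{lem:layer}
Fix an equilibrium and a type of a price setter, with net schedule $q$,
payoff $Y$ and evaluation $\rho$. For every nondecreasing $1$-Lipschitz
function $h$ on $[\min q,\max q]$,
\[
\rho(Y)\ \ge\ \rho\big(Y-h(Y)+\mu(h\circ q)\big).
\]
\end{lemma}

\begin{proof}
Step 1: the deviation. Let $i$ be the price setter. For
$\varepsilon\in(0,1)$, define
\begin{equation}\label{eq:deviation}
h_\varepsilon(y):=\varepsilon y+(1-\varepsilon)h(y),\qquad
q^\varepsilon:=q-h_\varepsilon\circ q+\mu(h_\varepsilon\circ q).
\end{equation}
The function $h_\varepsilon$ is strictly increasing and $1$-Lipschitz. Since
$\mu(q^\varepsilon)=\mu(q)$, the schedule
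$p^\varepsilon:=q^\varepsilon-U_i$ belongs to $P$. For any $\xi,\zeta\in K$
there is $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:contract}
q^\varepsilon(\zeta)-q^\varepsilon(\xi)=\lambda\,(q(\zeta)-q(\xi)).
\end{equation}
It follows that
\[
p^\varepsilon(\zeta)-p^\varepsilon(\xi)
=\lambda(p_i(\zeta)-p_i(\xi))-(1-\lambda)(U_i(\zeta)-U_i(\xi)).
\]
Thus $p^\varepsilon$ also respects the cap, if there is one.

Step 2: the chooser's response. Fix $\theta_{-i}$ and let
$G:=W-\sum_{j<n,\,j\ne i}q_j$. Because quotes are sealed, the deviation does
not affect $G$. Let $\xi$ maximize $G-q$ and let $\zeta$ maximize
$G-q^\varepsilon$. Adding the inequalities
\[
G(\xi)-q(\xi)\ge G(\zeta)-q(\zeta),\qquad
G(\zeta)-q^\varepsilon(\zeta)\ge G(\xi)-q^\varepsilon(\xi)
\]
gives $h_\varepsilon(q(\zeta))\ge h_\varepsilon(q(\xi))$. By strict
monotonicity and \eqref{eq:contract},
\begin{equation}\label{eq:monotone}
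q(\zeta)\ge q(\xi)\qquad\text{and}\qquad
q^\varepsilon(\zeta)\ge q^\varepsilon(\xi).
\end{equation}
However the chooser breaks ties, the deviation therefore pays at least
$Y-h_\varepsilon(Y)+\mu(h_\varepsilon\circ q)$ at every $\theta_{-i}$. The
evaluation of this function is at most $\rho(Y)$. As
$\varepsilon\downarrow0$, it converges uniformly to $Y-h(Y)+\mu(h\circ q)$.
\end{proof}

Messages matter only for existence. A price setter who knows the chooser's
utility will make her indifferent, and the chooser may then need to be told
which allocation to select. In the next result players may randomize
independently, and each realized action must be optimal, as in
\citet{Crawford}. This is an equilibrium in our sense once the random draws
are added to the types.

\begin{proposition}[Existence]\label{prop:exist}
Let the type sets be finite and let messages be real numbers. Suppose that
each type of each price setter has a belief, and that her evaluation depends
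only on the law of her payoff, is monotone in first-order stochastic
dominance, and is weakly continuous on the laws carried by any compact
interval. An equilibrium exists if the caps $d_i$ are continuous and vanish
on the diagonal. If $n=2$, an equilibrium also exists without a cap.
\end{proposition}
\noindent\emph{Proof: see Appendix~\ref{app:exist}.}

\medskip
The proposition covers expected shortfall and all smooth evaluations. On a
finite menu one can use $d_i(\xi,\zeta)=\|\xi_i-\zeta_i\|_\infty$, which is
valid for all monetary utilities. On any menu one can use the largest value
of $|U_i(\xi)-U_i(\zeta)|$ over the finitely many types.

\section{Exact efficiency under Choquet evaluations}\label{sec:choquet}

Call an event $A\subset\Theta[\theta_i]$ \emph{negligible} if
$\nu(A)<\mu(O)$ for every nonempty open $O\subset K$. On a finite menu this
means $\nu(A)<\mu_*$, and on an infinite menu it means $\nu(A)=0$.

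\begin{lemma}\label{lem:dominance}
Fix an equilibrium and a type of a price setter with a Choquet evaluation.
Then $\nu(Y>y)\ge\mu(q>y)$ for all $y$. In particular, $\{Y>y\}$ is not
negligible if $y<\max q$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:layer} to $h(z)=\min\{(z-y)^+,\delta\}$, where
$\delta>0$. Both $h(Y)$ and $Y-h(Y)$ are nondecreasing functions of $Y$, and
the Choquet integral is additive on comonotone functions
\citep{Schmeidler}. Hence $\rho(h(Y))\ge\mu(h\circ q)$, and
\[
\delta\,\nu(Y>y)\ \ge\ \rho(h(Y))\ \ge\ \mu(h\circ q)\ \ge\
\delta\,\mu(q\ge y+\delta).
\]
Divide by $\delta$ and let $\delta\downarrow0$. For the last claim, note
that $\{q>y\}$ is nonempty and open.
\end{proof}

\subsection{Full implementation with cautious price setters}

\begin{definition}[Caution]
A type is \emph{cautious} if she has a Choquet evaluation under which every
proper subset of $\Theta[\theta_i]$ is negligible.
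\end{definition}

The worst-case evaluation is cautious on every menu. On a finite menu, so is
$\beta\inf Y+(1-\beta)\rho_0(Y)$ for any Choquet evaluation $\rho_0$ and any
$\beta\in(1-\mu_*,1]$. A type who knows the other types is cautious
trivially, so the next theorem includes complete information as a special
case.

\begin{theorem}[Full implementation under private information]
\label{thm:full}
Suppose that every type of every price setter is cautious.
\begin{itemize}
\item[(i)] The outcome of every equilibrium is ex post efficient.
\item[(ii)] Suppose that the functions $W$, $\theta\in\Theta$, form an
equicontinuous family, that prices are uncapped, and that a message can name
the sender's type. Then every ex post efficient rule is the outcome of an
equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
Step 1: efficiency. By Lemma~\ref{lem:dominance} and caution,
$\{Y_i>y\}=\Theta[\theta_i]$ for every $y<\max q_i$. Thus $Y_i=\max q_i$ at
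every profile, for every $i<n$. By \eqref{eq:chooser},
\begin{equation}\label{eq:top}
Y_i=\max q_i\ \text{ for all }i<n
\quad\Longrightarrow\quad W(\xi)=\max W.
\end{equation}
This proves (i).

Step 2: construction of strategies. Let $\xi^*$ be an ex post efficient
rule. Starting from the regret $R^1_\theta:=\max W-W$, define functions on
$K$ recursively, for $i=1,\dots,n-1$, by
\[
s_{\theta_i}:=\inf_{\theta_{-i}\in\Theta[\theta_i]}
R^i_{(\theta_i,\theta_{-i})},
\qquad
R^{i+1}_\theta:=R^i_\theta-s_{\theta_i}.
\]
All these functions are nonnegative. They are continuous, because an infimum
preserves a common modulus of continuity and each subtraction at most
doubles it. Type $\theta_i$ names her type and quotes the price whose net
schedule is
\[
q_i:=\Avg_i+\mu(s_{\theta_i})-s_{\theta_i}.
\]
If the names and her own type form a profile $\theta\in\Theta$, and the
quotes are those prescribed at $\theta$, the chooser selects
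$\xi^*(\theta)$. Otherwise she selects any best response.

Under the prescribed quotes, the chooser's payoff is a constant minus
$R^n_\theta$. We have $R^1_\theta=R^n_\theta+\sum_{i<n}s_{\theta_i}$, and
the left side vanishes at $\xi^*(\theta)$. Hence every term on the right
vanishes there. So $\xi^*(\theta)$ is a best response for the chooser, and
type $\theta_i$ receives the constant payoff $\Avg_i+\mu(s_{\theta_i})$.

Step 3: deviations. Let type $\theta_i$ deviate to a net schedule $q'$ and
any message. Let $Y'$ be her payoff and put $c:=\inf Y'$. At each
$\theta_{-i}\in\Theta[\theta_i]$, the chooser minimizes $H+q'$, where
\[
H:=R^1_\theta-\sum_{j<n,\,j\ne i}s_{\theta_j},
\qquad 0\le H\le R^i_\theta.
\]
At the chosen allocation, $H+q'\ge c$. The same inequality therefore holds
on all of $K$, which gives $c-q'\le R^i_\theta$. Taking the infimum over
$\theta_{-i}$, we obtain $(c-q')^+\le s_{\theta_i}$.

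For $y>c$, the event $\{Y'>y\}$ is a proper subset of $\Theta[\theta_i]$ and
so is negligible. It is empty if $\{q'>y\}$ is empty. In either case
$\nu(Y'>y)\le\mu(q'>y)$. Consequently,
\[
\rho(Y')\le c+\mu\big((q'-c)^+\big)
=\mu(q')+\mu\big((c-q')^+\big)
\le\Avg_i+\mu(s_{\theta_i}).
\]
The deviation is not profitable, which proves (ii).
\end{proof}

In this equilibrium, player 1 discounts each allocation by the smallest
regret that she considers possible there. Under complete information her
payoff is $\Avg_1+\eta$, as in EN and \citet{Ogaku}. With less information
she receives less, and the allocation remains efficient.

\begin{remark}[The sequential chain]
Part (i) also holds for the $n$-player chain of EN, in which player $i$
quotes $p^{i+1}$ to player $i+1$, provided that after every history each
price setter optimizes cautiously over all of $\Theta[\theta_i]$. Put
$W_i:=\sum_{j\ge i}U_j$ and $p^1:=0$. Suppose play from stage $i+1$ always
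selects a maximizer of $W_{i+1}-p^{i+1}$. Then Lemmas~\ref{lem:layer}
and~\ref{lem:dominance} apply to $q=U_i-p^i+p^{i+1}$ with $G=W_i-p^i$. The
selected allocation maximizes both $q$ and $G-q$, hence also $W_i-p^i$, and
backward induction concludes. The proviso rules out discarding profiles on
the evidence of earlier prices. Sealed quotes make it unnecessary.
\end{remark}

\subsection{Value at risk and expected shortfall}

\begin{theorem}[Exact efficiency with high probability]\label{thm:tail}
Let $\pi$ be a prior on $\Theta$. Suppose that every type of price setter
$i$ has a Choquet evaluation under which each event with
$\pi(A\mid\theta_i)<1-\alpha_i$ is negligible. Then, in every equilibrium,
\[
\pi(L=0)\ \ge\ 1-\sum_{i<n}\alpha_i .
\]
The hypothesis holds on every menu if player $i$ uses value at risk or
expected shortfall at level $\alpha_i$ under $\pi(\cdot\mid\theta_i)$.
\end{theorem}

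\begin{proof}
By Lemma~\ref{lem:dominance}, $\pi(Y_i>y\mid\theta_i)\ge1-\alpha_i$ for
every $y<\max q_i$. Letting $y\uparrow\max q_i$ and integrating over
$\theta_i$ gives $\pi(Y_i<\max q_i)\le\alpha_i$. The bound follows from
\eqref{eq:top} and the union bound. The last claim follows from
\eqref{eq:tailcap}.
\end{proof}

On a finite menu the theorem covers every distorted probability
$\nu=\psi\circ\pi(\cdot\mid\theta_i)$, with
$1-\alpha_i=\inf\{u:\psi(u)\ge\mu_*\}$.

\subsection{How much caution is necessary}

\begin{proposition}\label{prop:sharp}
Let $n=2$ and let prices be uncapped. Suppose $\xi^\circ$ is the unique
maximizer on $K$ of $\mathbb E_{Q_1}[\xi_2]-\mathbb E_{Q_0}[\xi_2]$, for
some probability measures $Q_0,Q_1\ll\mathbb P$. Let type $\theta_1$ have a
Choquet evaluation with $\nu(A)>\mu(\{\xi^\circ\})$ for an event $A$. Then
expected-value utilities can be assigned to the types so that every
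equilibrium is inefficient at $(\theta_1,\theta_2)$ for all
$\theta_2\in\Theta[\theta_1]\setminus A$. If $K=\Delta_X$, there is such a
point $\xi^\circ$ with $\mu(\{\xi^\circ\})=0$.
\end{proposition}
\noindent\emph{Proof: see Appendix~\ref{app:sharp}.}

\medskip
On the full menu $\Delta_X$, the worst case is therefore the only Choquet
evaluation that ensures ex post efficiency for all utilities. On the menus
of Example~\ref{ex:treaties}, every allocation can serve as $\xi^\circ$, so
the threshold $\mu_*$ cannot be raised. Finally, take $K=\Delta_X$, expected
shortfall, and $\pi(A)$ slightly above $1-\alpha_1$. This shows that the
bound of Theorem~\ref{thm:tail} is sharp for two players.

\section{Welfare under smooth evaluations}\label{sec:smooth}

\subsection{Any number of players}

Throughout this section, every type of price setter $i$ has a smooth
evaluation with tolerance at most $\tau_i$. Define
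\[
T:=\sum_{i<n}\tau_i,\qquad
F_T(W):=T\log\int_Ke^{W/T}d\mu,\qquad
V_i:=-\tau_i\log\E\big[e^{-Y_i/\tau_i}\mid\theta_i\big].
\]
If the evaluation is exponential with tolerance $\tau_i$, then $V_i$ is the
certainty equivalent of type $\theta_i$. The chooser's attitude does not
enter $T$, since she faces no uncertainty about types when she moves.

\begin{theorem}[Welfare guarantee]\label{thm:smooth}
Every equilibrium has the following properties.
\begin{itemize}
\item[(i)] For arbitrary beliefs, $\sum_{i<n}V_i+Y_n\ge F_T(W)$ at every
profile in $\Theta$.
\item[(ii)] Under a common prior,
\[
\E\exp\Big(\frac{F_T(W)-W(\xi)}{T}\Big)\le1,
\qquad\text{and hence}\qquad
\E[W(\xi)]\ge\E[F_T(W)].
\]
\item[(iii)] Under a common prior and on a finite menu,
$\E[L]\le T\log(1/\mu_*)$ and $\pi(L\ge x)\le e^{-x/T}/\mu_*$ for all $x>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Step 1: one price setter. Fix a type, drop the index $i$, and let $\E$
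denote expectation under her belief. For small $\varepsilon>0$, the function
$h(y)=\varepsilon e^{y/\tau}$ is $1$-Lipschitz on $[\min q,\max q]$. By
Lemma~\ref{lem:layer},
\[
\E\,\phi\big(Y-\varepsilon e^{Y/\tau}+\varepsilon\mu(e^{q/\tau})\big)
\le\E\,\phi(Y).
\]
Since $Y$ is bounded, we may differentiate at $\varepsilon=0$. With
$\chi(y):=\phi'(y)e^{y/\tau}$, this gives
\[
\mu(e^{q/\tau})\,\E\big[\chi(Y)e^{-Y/\tau}\big]\le\E[\chi(Y)].
\]
Both $\chi(y)$ and $e^{-y/\tau}$ are nonincreasing, so
$\E[\chi(Y)e^{-Y/\tau}]\ge\E[\chi(Y)]\,\E[e^{-Y/\tau}]$. Dividing by
$\E[\chi(Y)]>0$ and restoring the index, we obtain
\begin{equation}\label{eq:softmax}
\mu\big(e^{q_i/\tau_i}\big)\le e^{V_i/\tau_i}.
\end{equation}

Step 2: aggregation over the menu. By \eqref{eq:chooser}, H\"older's
inequality with exponents $T/\tau_i$, and \eqref{eq:softmax},
\[
\mu(e^{W/T})\le e^{Y_n/T}\prod_{i<n}\mu\big(e^{q_i/\tau_i}\big)^{\tau_i/T}
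\le\exp\Big(\frac{Y_n+\sum_{i<n}V_i}{T}\Big).
\]
This is (i).

Step 3: aggregation over types. By (i) and \eqref{eq:chooser},
$F_T(W)-W(\xi)\le\sum_{i<n}(V_i-Y_i)$. Under a common prior,
$\E[e^{(V_i-Y_i)/\tau_i}]=1$ for each $i<n$. A second application of
H\"older's inequality gives the first claim in (ii), and Jensen's inequality
gives the second. On a finite menu, $F_T(W)\ge\max W+T\log\mu_*$, so
$\E[e^{L/T}]\le1/\mu_*$. Part (iii) follows from the inequalities of Jensen
and Markov.
\end{proof}

On an infinite menu, continuity and full support imply that
$F_T(W)\to\max W$ as $T\downarrow0$. For a given distribution of $W$, the
expected loss therefore vanishes uniformly over common-prior information
structures and equilibria. The next example gives a rate.

\begin{example}[Private assessments of common stress scenarios]
Let $K=\Delta_X$. Suppose every possible utility depends on $\xi_i$ only
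through its means under $m$ fixed scenario measures $Q_s\ll\mathbb P$, as in
\citet[Example~1]{Ogaku}, while the way these means are weighted is private.
The vector of all scenario means maps $K$ onto a compact convex set $C$ of
dimension $d\le m(n-1)$; assume $d\ge1$. Let $\mu$ be the equal mixture of a
full-support measure and a measure whose image is uniform on $C$.

Welfare is a concave function on $C$ with oscillation at most
$S:=2n\|X\|_\infty$. If $z^*$ maximizes it, welfare is within $\lambda S$ of
its maximum on $(1-\lambda)z^*+\lambda C$, a set of uniform measure
$\lambda^d$. Taking $\lambda=Td/(S+Td)$ in Theorem~\ref{thm:smooth}(ii)
gives
\[
\E[L]\le T\log2+Td\Big(1+\log\Big(1+\frac{S}{Td}\Big)\Big).
\]
\end{example}

\subsection{Two players}

With one price setter there is a bound that does not involve the dimension
of the menu.

\begin{theorem}[Dimension-free bound]\label{thm:two}
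Let $n=2$, assume a common prior, and let player 1 have tolerance at most
$\tau$. Every equilibrium satisfies
\[
\E\big[e^{L/\tau}\big]\le1+\frac{\E[\eta]}{\tau},
\qquad\text{and hence}\qquad
\E[L]\le\tau\log\Big(1+\frac{\E[\eta]}{\tau}\Big).
\]
This holds for every Borel probability $\mu$, with or without full support.
\end{theorem}

\begin{proof}
Neither Lemma~\ref{lem:layer} nor \eqref{eq:softmax} uses full support. Fix
a type of player 1, with $q$, $Y$ and $V$ as above, and take expectations
conditional on this type.

Step 1: truncation. Fix $c\in\mathbb R$ and consider the deviation
\eqref{eq:deviation} with $h(y)=(y-c)^+$. As $\varepsilon\downarrow0$,
$q^\varepsilon$ converges uniformly to $\min\{q,c\}$ plus a nonnegative
constant. Let $\zeta_\varepsilon$ be the chooser's response. By
\eqref{eq:monotone}, $q(\zeta_\varepsilon)\ge Y$. On the event
$\{c\ge Y+L\}$, the deviation payoff thus has lower limit at least $Y$.

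Now suppose $c<Y+L$. On the set $\{q\le c\}$, the function $W-\min\{q,c\}$
is at most $\max(W-q)=W(\xi)-Y$. At an efficient allocation it is at least
$W(\xi)+L-c$, which is strictly larger. Hence $q(\zeta_\varepsilon)>c$ for
all small $\varepsilon$, and the deviation payoff has lower limit at least
$c$. Fatou's lemma and the equilibrium condition give
\[
\E\big[(\phi(c)-\phi(Y))1_{\{c<Y+L\}}\big]\le0 .
\]
The tolerance bound implies
$\phi(c)-\phi(y)\ge\tau\phi'(c)(e^{(c-y)/\tau}-1)$ for all $y$. Therefore
\[
\E\big[(e^{(c-Y)/\tau}-1)1_{\{c<Y+L\}}\big]\le0 .
\]

Step 2: integration. Integrating over $c\in[V,\infty)$ yields
\[
\tau\,\E\big[(e^{L/\tau}-e^{(V-Y)/\tau})^+\big]\le\E\big[(Y+L-V)^+\big].
\]
By the definition of $V$, $\E[e^{(V-Y)/\tau}]=1$. Moreover,
$Y+L=\max W-Y_2\le\max W-\Avg_2$, and $V\ge\Avg_1$ by \eqref{eq:softmax} and
Jensen's inequality. Thus $(Y+L-V)^+\le\eta$. Averaging over the types of
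player 1 proves the first claim, and Jensen's inequality gives the second.
\end{proof}

\begin{remark}[Participation]
Suppose the initial allocation $\xi^0=(X_1,\dots,X_n)$ belongs to $K$. With
two players and $\mu=\delta_{\xi^0}$, each player secures $U_i(X_i)$ and
Theorem~\ref{thm:two} applies. With any number of players, replace $\mu$ by
$(1-\varepsilon)\delta_{\xi^0}+\varepsilon\mu$. Each player then secures
$U_i(X_i)-2\varepsilon\|X\|_\infty$. The results for the worst case, value
at risk and expected shortfall are unchanged, and $F_T(W)$ falls by at most
$T\log(1/\varepsilon)$.
\end{remark}

\section{Worst-case optimality of price-and-choose}\label{sec:optimal}

In this section the menu has $m\ge2$ allocations with fixed positive weights
$\mu$. There is a common prior, and price setter $i$ has an exponential
evaluation with tolerance $\tau_i$. We measure welfare by
\[
\mathcal W:=\sum_{i<n}\E[V_i]+\E[Y_n].
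\]
This criterion deducts the price setters' risk premia as well as the cost of
misallocation. It is the expected sum of all interim certainty equivalents
if player $n$ is neutral toward uncertainty about types.

For finite type sets, a \emph{direct mechanism} assigns to each reported
profile a lottery over allocations $\xi$ and integrable transfers $c_i$. Put
$Y_i=U_i(\xi)+c_i$ and define $V_i$ as before.

\begin{definition}[Admissible mechanism]
A direct mechanism is \emph{admissible} if truthful reporting is a Bayesian
best response for players $i<n$, if $\E[\sum_ic_i]\le0$, if $V_i\ge\Avg_i$
for every type of every $i<n$, and if $\E[Y_n]\ge\E[\Avg_n]$.
\end{definition}

By the revelation principle, this class covers every Bayesian equilibrium
that has no expected deficit and secures the average utilities, in any game
form. In particular it contains the equilibria of P\&C. An admissible
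mechanism may depend on the prior and on the tolerances.

\begin{theorem}[Optimality of the guarantee]\label{thm:optimal}~
\begin{itemize}
\item[(i)] Every equilibrium of P\&C satisfies
\[
\mathcal W\ \ge\ \E[F_T(W)]\ \ge\ \E[\max W]-T\log(1/\mu_*).
\]
\item[(ii)] Fix $n\ge2$, the tolerances and $\varepsilon>0$. There is a
risk-sharing problem as in Example~\ref{ex:treaties}, with finite type sets
and a full-support prior, in which every admissible mechanism satisfies
\[
\mathcal W\ \le\ \E[\max W]-T\log(1/\mu_*)+\varepsilon.
\]
\item[(iii)] Let all tolerances equal $\tau$, and fix $w\in\mathbb R^m$ and
$\varepsilon>0$. For all large $n$ there is such a problem with independent
types, in which each price setter's mean utility is $w$ up to a constant,
and in which every admissible mechanism satisfies
\[
\mathcal W\ \le\ \E[F_T(W)]+(n-1)\varepsilon.
\]
\end{itemize}
\end{theorem}

Parts (i) and (ii) identify the smallest worst-case loss for each $n$. Part
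(iii) shows that in large syndicates the function $F_T$ itself cannot be
improved per capita, even with independent types. In these problems the
capped P\&C mechanism has an equilibrium by Proposition~\ref{prop:exist}.

The proof uses the following lemma. When types are widely dispersed,
information rents can be financed only if the players' risk-adjusted
probabilities of the outcomes are close to $\mu$. The lemma bounds welfare
under this constraint.

\begin{lemma}\label{lem:rent}
Let $f:K\to(0,1]$, $\delta>0$, $b\ge0$ and $k\in\mathbb N$. Suppose that the
type sets are finite and that, for each $i<n$, the type $\theta_i$ is
uniform on $\{1,\dots,k^2\}$, the function $U_i-\delta\theta_if$ does not
depend on $\theta_i$, and
$\pi(\cdot\mid\theta_i+1)\le e^b\pi(\cdot\mid\theta_i)$ for $\theta_i<k^2$.
For an admissible mechanism, put $\bar D_i:=\E[V_i-\Avg_i]\ge0$. Then
$\sum_{i<n}\bar D_i\le\E[\eta]$ and
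\[
\mathcal W\le\E\Big[\max_K\,(W-T\log f)\Big]
+\sum_{i<n}\tau_i\log\big(\mu(f)+e_i\big),
\]
where
\[
e_i:=\frac{\delta}{2\tau_i}+\frac{\tau_ib}{\delta}
+\frac{1+\bar D_i/\delta}{k}.
\]
\end{lemma}
\noindent\emph{Proof: see Appendix~\ref{app:rent}.}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Part (i) follows from Theorem~\ref{thm:smooth}(i). Adding a type-dependent
constant to a utility affects neither admissibility nor the inequalities in
(ii) and (iii). By Example~\ref{ex:treaties}, it is therefore enough to
specify utility vectors.

Step 1: proof of (ii). Let $\xi^\circ$ have weight $\mu_*$. For
$\gamma\in(0,1/2)$, let $f=1$ at $\xi^\circ$ and $f=\gamma$ elsewhere. Let
$\theta_1,\dots,\theta_{n-1}$ be independent and uniform on
$\{1,\dots,k^2\}$, with sum $S$. Given these types, draw
$\theta_n\in\{1,\dots,(n-1)k^2\}$ with probability proportional to
$e^{-b|\theta_n-S|/2}$, where $b>0$. For $s>0$, set
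\[
U_i:=\delta\theta_if\quad(i<n),\qquad U_n:=(s-\delta\theta_n)f.
\]
Raising $S$ by one changes each weight, and the normalizing sum, by a factor
between $e^{-b/2}$ and $e^{b/2}$. Hence Lemma~\ref{lem:rent} applies.

We have $W=Zf$ with $Z:=s+\delta(S-\theta_n)$. The normalizing sum is at
least one, so
\[
\E|Z-s|\le C:=\delta\sum_{j\in\mathbb Z}|j|e^{-b|j|/2},
\qquad \E[\eta]\le\E|Z|\le s+C.
\]
The constant $C$ depends on neither $s$ nor $k$. Put $z:=T\log(1/\gamma)$.
The maximum of $W-T\log f$ is $\max\{Z,\gamma Z+z\}$. It equals $\max W$
when $Z\ge2z$, and never exceeds $\max W+z$. For $s>2z$, Markov's inequality
and Lemma~\ref{lem:rent} give
\[
\mathcal W\le\E[\max W]+\frac{zC}{s-2z}
+\sum_{i<n}\tau_i\log\Big(\mu_*+\gamma+\frac{\delta}{2\tau_i}
+\frac{\tau_ib}{\delta}+\frac{1+(s+C)/\delta}{k}\Big).
\]
Choose $\gamma$ and $\delta$ small, then $b$ small, then $s$ large, and
finally $k$ large. This proves (ii).

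Step 2: proof of (iii). Normalize $\max w=0$ and let $f:=e^{w/\tau}$. The
chooser has one type, with $U_n=0$. The other types are independent and
uniform on $\{1,\dots,k^2\}$, with mean $\bar\theta$, and
\[
U_i:=w+\delta(\theta_i-\bar\theta)f .
\]
Lemma~\ref{lem:rent} applies with $b=0$. Here
$W-T\log f=\delta\sum_{i<n}(\theta_i-\bar\theta)f$, whose maximum has
expectation at most $\delta k^2\sqrt{n-1}$. Likewise,
$\E[\eta]\le(n-1)(\|w\|_\infty+1)$ once $\sqrt{n-1}\ge\delta k^2$. By
concavity of the logarithm,
\[
\frac{\mathcal W}{n-1}\le\frac{\delta k^2}{\sqrt{n-1}}
+\tau\log\Big(\mu(f)+\frac{\delta}{2\tau}
+\frac{1+(\|w\|_\infty+1)/\delta}{k}\Big).
\]
Choose $\delta$ small, then $k$ large, and then $n$ large. The right side is
then at most $\tau\log\mu(f)+\varepsilon$. Finally, $F_T$ is convex, so
$(n-1)\tau\log\mu(f)=F_T(\E[W])\le\E[F_T(W)]$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

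Under private values, P\&C with sealed quotes can share risk optimally among
participants who do not know one another's utilities. With cautious price
setters, every equilibrium is ex post efficient. Under a common prior, value
at risk and expected shortfall give exact efficiency outside an event whose
probability is at most the sum of the tail levels, and smooth evaluations
give a loss controlled by the sum of the risk tolerances. For exponential
evaluations and finite menus, no admissible mechanism has a better
worst-case guarantee for welfare net of the price setters' risk premia.

The normalization measure also acquires a new role. Under complete
information it only divides the surplus. Under private information it sets
the terms on which price setters can insure themselves, and so determines
the welfare guarantee.

We have not treated interdependent values, where another member's type is
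evidence about the loss. Nor have we shown that the surplus can be divided
equally, as the first-mover auction divides it under complete information.

\begin{appendices}

\section{Existence of equilibrium}\label{app:exist}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Each $P_i$ is convex, and it is compact by the Arzel\`a--Ascoli theorem. All
payoffs of price setters lie in a compact interval $I$. Let $\mathcal M$ be
the compact metrizable space of probability laws on $I$. For
$p\in P^{n-1}$, let $\Gamma(\theta_n,p)$ be the chooser's set of best
responses. This correspondence is upper hemicontinuous with nonempty compact
values, and so has a Borel selection $\gamma$
\citep[Theorems~17.31 and~18.19]{AB}.

\medskip\noindent\emph{Step 1 (finite games).}
Take increasing finite sets $P_i^k$ whose union is dense in $P_i$, and let
the chooser follow $\gamma$. The law of a type's payoff from a given quote
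is continuous in the other mixed strategies. By Kakutani's theorem there are
mixed strategies under which each type $\theta_i$ uses only quotes that
maximize her evaluation over $P_i^k$. Call the maximum $v^k(\theta_i)$.

Attach to each quote $p_i$ of type $\theta_i$ the law $l_i\in\mathcal M$ of
the payoff it yields. Let $\sigma^k_{\theta_i}$ be the resulting
distribution of $a_i:=(p_i,l_i)$. For $\theta\in\prod_i\Theta_i$, let
$\lambda^k_\theta$ be the joint distribution of $a=(a_i)_{i<n}$ and the
chosen allocation.

\medskip\noindent\emph{Step 2 (limit strategies).}
Along a subsequence, $v^k(\theta_i)$, $\sigma^k_{\theta_i}$ and
$\lambda^k_\theta$ all converge, to limits $v(\theta_i)$,
$\sigma_{\theta_i}$ and $\lambda_\theta$. The marginal of $\lambda_\theta$
on $a$ is $\bigotimes_{i<n}\sigma_{\theta_i}$. Since $\Gamma$ has a closed
graph, $\xi\in\Gamma(\theta_n,p)$ holds $\lambda_\theta$-almost surely.
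Disintegrate $\lambda_\theta$ to obtain a kernel $\kappa_\theta(a,\cdot)$ on
$K$. After replacing it by the point mass at $\gamma(\theta_n,p)$ on a null
set, it is carried by $\Gamma(\theta_n,p)$ for every $a$.

Type $\theta_i$ draws $(p_i,l_i)$ from $\sigma_{\theta_i}$, quotes $p_i$,
and sends $(\theta_i,l_i)$, coded as a real number by a Borel isomorphism.
The chooser draws from $\kappa_\theta(a,\cdot)$, where $\theta$ consists of
the announced types and her own. She thus always plays a best response.

\medskip\noindent\emph{Step 3 (payoffs on the path).}
For continuous functions $g$ on $P_i\times\mathcal M$ and $f$ on $I$, the
definition of $l_i$ gives
\[
\sum_{\theta_{-i}}\pi(\theta_{-i}\mid\theta_i)\int g(a_i)
\Big[f\big(U_i(\xi)+p_i(\xi)\big)-\int f\,dl_i\Big]d\lambda^k_\theta=0 .
\]
The integrand is continuous, so the identity also holds for
$\lambda_\theta$. Letting $f$ range over a countable dense set, we see that
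for $\sigma_{\theta_i}$-almost every $(p_i,l_i)$ the payoff has law $l_i$.
In addition,
$\int|\rho(l_i)-v^k(\theta_i)|\,d\sigma^k_{\theta_i}=0$ for all $k$. Passing
to the limit, almost every prescribed action is worth $v(\theta_i)$. Replace
the exceptional actions by one that is worth $v(\theta_i)$.

\medskip\noindent\emph{Step 4 (deviations).}
Fix $\theta_i$. Let $\underline y(p_i)$ and $\overline y(p_i)$ be the
minimum and the maximum of $U_i+p_i$ over $\Gamma(\theta_n,p_i,p_{-i})$. By
upper hemicontinuity, $\underline y$ is lower semicontinuous in
$(p_i,p_{-i})$, and $\overline y$ is upper semicontinuous. For $p_i\in P_i$,
put
\[
p_i^\varepsilon:=(1-\varepsilon)p_i+\varepsilon(\Avg_i-U_i)\in P_i.
\]
This is the deviation \eqref{eq:deviation} with $h=0$. The comparison
\eqref{eq:monotone} holds for arbitrary quotes, and gives
$\underline y(p_i^\varepsilon)\ge
(1-\varepsilon)\overline y(p_i)+\varepsilon\Avg_i$.

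Choose $p_i^k\in P_i^k$ converging to $p_i^\varepsilon$. Let $l$ be a limit
point of the laws of the payoff from $p_i^k$ in the $k$th game. Then
$\rho(l)\le v(\theta_i)$. For every continuous nondecreasing $f$, the
portmanteau theorem for lower semicontinuous functions gives
\[
\int f\,dl\ \ge\ \E f\big(\underline y(p_i^\varepsilon)\big)\ \ge\
\E f\big((1-\varepsilon)\overline y(p_i)+\varepsilon\Avg_i\big),
\]
where $\E$ refers to the belief of $\theta_i$ and the limit strategies. By
monotonicity of $\rho$, and then by continuity as $\varepsilon\downarrow0$,
\begin{equation}\label{eq:best}
\rho\big(\overline y(p_i)\big)\le v(\theta_i)
\qquad\text{for all }p_i\in P_i.
\end{equation}
With any message, the quote $p_i$ pays at most $\overline y(p_i)$. Hence the
limit strategies form an equilibrium of the capped mechanism.

\medskip\noindent\emph{Step 5 (two players, no cap).}
Let $d_1(\xi,\zeta)$ be the largest utility difference between $\xi$ and
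$\zeta$, in absolute value, over all types of both players. Take the
equilibrium just constructed, and let the chooser follow $\gamma$ after
quotes outside $P_1$. Given $p\in P$, define
\[
\hat p:=\max_{\theta_2}\Big(U_2-\max_K(U_2-p)\Big).
\]
Then $\hat p\le p$, and $U_2-\hat p\le\max_K(U_2-p)$ for each $\theta_2$. If
$\xi\in\Gamma(\theta_2,p)$, it follows that $\hat p(\xi)=p(\xi)$ and
$\xi\in\Gamma(\theta_2,\hat p)$. Moreover, $\mu(\hat p)\le0$ and
$\hat p-\mu(\hat p)\in P_1$. So the quote $p$ pays at most
$\overline y(\hat p-\mu(\hat p))$, and by \eqref{eq:best} it is not
profitable.
\end{proof}

\section{Necessity of caution}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\ell(\xi)$ be $\mathbb E_{Q_1}[\xi_2]-\mathbb E_{Q_0}[\xi_2]$ minus its
maximum on $K$. Thus $\ell\le0$, with equality only at $\xi^\circ$. Choose
$r>0$ such that $\mu(\ell>-r)<\nu(A)$, and then $\varepsilon\in(0,1)$ such
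that
\begin{equation}\label{eq:gap}
\varepsilon\mu(-\ell)<\frac r2\big(\nu(A)-\mu(\ell>-r)\big).
\end{equation}
Player 1 maximizes expected value under $Q_0$. Player 2 does so under
$(1-v)Q_0+vQ_1$, where $v=1$ on $A$ and $v=\varepsilon$ elsewhere. Then $W$
equals $v\ell$ plus a constant, and $\xi^\circ$ is the only efficient
allocation.

Let $q$ be the equilibrium net schedule of $\theta_1$, and suppose that some
type outside $A$ responds with $\xi^\circ$. Then
$q\ge q(\xi^\circ)+\varepsilon\ell$ on $K$, so
$q(\xi^\circ)\le\Avg_1+\varepsilon\mu(-\ell)$. Any type's choice $\zeta$
satisfies $v\ell(\zeta)-q(\zeta)\ge-q(\xi^\circ)$, and hence
$q(\zeta)\le q(\xi^\circ)$. The equilibrium evaluation is therefore at most
$\Avg_1+\varepsilon\mu(-\ell)$.

Consider the deviation to
\[
q':=\Avg_1+\tfrac12(\ell+r)^+-\tfrac12\mu\big((\ell+r)^+\big).
\]
For types in $A$, $\xi^\circ$ is the unique maximizer of $\ell-q'$. The
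deviation thus pays at least $\Avg_1+\frac r2(1_A-\mu(\ell>-r))$. By
\eqref{eq:gap} it is profitable, a contradiction.

Finally, let $K=\Delta_X$. For an event $B\subset\{X\ne0\}$ with
$0<\mathbb P(B)<1$, put $Z:=1_B-\mathbb P(B)$, $Q_0:=\mathbb P$ and
$dQ_1:=(1+Z)\,d\mathbb P$. The unique maximizer of
$\mathbb E_{\mathbb P}[Z\xi_2]$ has $\xi_2=X1_{\{ZX>0\}}$, and it determines
$B$ up to a null set. Since $\mathbb P$ is atomless, there are uncountably
many such maximizers. Only countably many can be atoms of $\mu$.
\end{proof}

\section{The information-rent lemma}\label{app:rent}

\begin{proof}[Proof of Lemma~\ref{lem:rent}]
By Jensen's inequality, $\E[V_i]\le\E[Y_i]$. Admissibility then gives
\[
\sum_{i<n}\E[V_i]+\E[\Avg_n]\le\sum_{i=1}^n\E[Y_i]\le\E[\max W],
\]
that is, $\sum_{i<n}\bar D_i\le\E[\eta]$.

\medskip\noindent\emph{Step 1 (adjacent types).}
Fix $i<n$ and drop the index. Write $V(j)$ for the certainty equivalent of
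type $j$, and put $D(j):=V(j)-\Avg(j)\ge0$. Define a probability $G_j$ on
$K$ by
\[
G_j(g):=\E\big[e^{(V(j)-Y)/\tau}g(\xi)\mid\theta_i=j\big].
\]
Type $j+1$ can report $j$. Her payoff at each outcome then exceeds that of
type $j$ by $\delta f(\xi)$, and her belief is at most $e^b$ times that of
type $j$. Hence
\[
e^{-V(j+1)/\tau}\le e^b\,e^{-V(j)/\tau}\,G_j\big(e^{-\delta f/\tau}\big).
\]
Using $\log x\le x-1$, the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and
$f\le1$, we obtain
\[
V(j+1)-V(j)\ge\delta G_j(f)-\frac{\delta^2}{2\tau}-\tau b .
\]
Since $\Avg(j+1)-\Avg(j)=\delta\mu(f)$, this becomes
\begin{equation}\label{eq:adjacent}
G_j(f)\le\mu(f)+\frac{\delta}{2\tau}+\frac{\tau b}{\delta}
+\frac{D(j+1)-D(j)}{\delta}.
\end{equation}

\medskip\noindent\emph{Step 2 (averaging).}
The numbers $D(j)$ are nonnegative and sum to $k^2\bar D$. Among the $k$
highest types there is therefore one, $j^*$, with $D(j^*)\le k\bar D$. Sum
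\eqref{eq:adjacent} over $j<j^*$, and use $G_j(f)\le1$ for the remaining
types, of which there are at most $k$. Dividing by $k^2$ gives
\[
\E\big[e^{(V_i-Y_i)/\tau_i}f(\xi)\big]
=\frac1{k^2}\sum_{j=1}^{k^2}G_j(f)\le\mu(f)+e_i .
\]

\medskip\noindent\emph{Step 3 (welfare).}
By Jensen's inequality,
\[
\E[V_i]\le\E[Y_i]-\tau_i\E[\log f(\xi)]+\tau_i\log\big(\mu(f)+e_i\big).
\]
Sum over $i<n$ and add $\E[Y_n]$. Because there is no expected deficit,
$\sum_i\E[Y_i]\le\E[W(\xi)]$. Bounding $W(\xi)-T\log f(\xi)$ by its maximum
over $K$ completes the proof.
\end{proof}

\end{appendices}

\end{document}
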